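# COMPUTING AN EQUILIBRIUM OF A SMOOTH EXCHANGE ECONOMY AT A COST LINEAR IN THE MEAN NUMBER OF EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract** A randomized pivoting scheme is shown to produce an exact Walras equilibrium for endowments that exceed the given ones by at most $\varepsilon$. Demands must have Lipschitz derivatives, nondegenerate aggregate substitution effects and suitable boundary behavior, all measured by one constant $\kappa$. Neither monotonicity of excess demand nor regularity of equilibria is assumed. The expected number of pivots is at most a polynomial in $\kappa$, $1/\varepsilon$ and the numbers of goods and agents, times one plus the mean number of equilibria in a thin tube of endowments leading from a no-trade economy to the given one. For methods that only evaluate demands and their derivatives, the last factor cannot be replaced by any smaller power of it. If the tube can be widened to radius $\rho$ with equilibrium unique throughout, Newton continuation reaches quadratic convergence in a number of steps polynomial in $\kappa$, $1/\rho$ and the dimensions.

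**Keywords:** Walras exchange equilibrium, multiplicity of equilibria, simplicial homotopy, area formula, virtual equilibrium, equilibrium computations

## 1. INTRODUCTION

Two questions arise for any model of exchange once an equilibrium is known to exist. One is how many equilibria there are, and the other is how much work it takes to find one. They have mostly been studied apart, the first by economists concerned with prediction and the second by specialists in optimization and complexity.

On the side of computation, the pivoting methods of Scarf [20] and Eaves [11] apply to very general economies, but no method based on function values can be fast in the worst case. This was shown for fixed points by Hirsch, Papadimitriou and Vavasis [15] and for price adjustment by Papadimitriou and Yannakakis [19]. Approximating an equilibrium is PPAD-hard even for utilities with constant elasticity of substitution (CES) [5], and random perturbation of the data is not in itself a remedy [16]. Polynomial algorithms have been obtained for special classes, for instance under gross substitutability [8] or for CES utilities with elasticity between $1/2$ and $1$ [7]. They exploit a convex formulation or a separation inequality particular to the class.

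On the side of multiplicity, there is a long list of sufficient conditions for uniqueness; see Toda and Walsh [22]. It overlaps conspicuously with the list of tractable classes. Yet a promise of uniqueness offers no convexity to work with. For linear complementarity problems with a P-matrix, such a promise has long failed to yield a polynomial algorithm; cf. [14].

Our point of departure is the paper of Jofré, Rockafellar and Wets [17]. They found that truncated variational inequalities furnish exact equilibria for slightly enlarged endowments, and they studied the limits of these under the name of virtual equilibria. They left open how the truncated problems could be solved, and they expected little from general fixed-point algorithms in high dimensions. Their notion of approximation, however, leaves an algorithm free to choose the enlargement.

Our aim is to show that, in a smooth economy, a random choice ties the two questions together. A standard pivoting method then delivers an exact equilibrium for slightly enlarged endowments, at an expected cost bounded by a polynomial times one plus the mean number of equilibria of the economies it passes. The polynomial involves the dimensions, the accuracy, and a constant controlling smoothness, substitution and boundary behavior. Any polynomial bound on multiplicity along the way, however it was proved, thus becomes a polynomial bound on computation. We show also that the first power of the mean number of equilibria is the best possible for methods that learn about the agents by evaluating their demands.

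The mechanism is peculiar to exchange. Moving endowments along the budget hyperplanes leaves an equilibrium in place but changes its Jacobian, and the determinant is affine in each coordinate of the move. Under a small random gift, the mean absolute determinant therefore dominates the mean size of the cofactors. The cofactors govern the number of pivots, while the determinant governs the number of equilibria.

Several ingredients have a history. The affine structure of the set of endowments sharing an equilibrium is central to Balasko's work [2], [3], and path following under deformation of an economy was studied by Engles [13]. Integral geometry was applied to homotopies for complex polynomial systems by Shub and Smale [21] (see also [4]), and to the central path by Dedieu, Malajovich and Shub [10]. The closest analysis for general smooth maps is that of Attias, Dagan, Daskalakis, Yao and Zampetakis [1], who bound the length and conditioning of a randomly perturbed path and obtain a cost exponential in the dimension. What is new here is the comparison with the actual number of equilibria, with only polynomial loss and with nothing perturbed but endowments.

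We do not cover demands with kinks, which the model in [17] permits, and we reach the output of that paper's scheme by a different iteration. We count exact arithmetic operations and demand evaluations. The exponents in our polynomials are large and have not been optimized.

Beyond computation, the same geometry shows that uniqueness near a given economy limits the sensitivity of its prices, whatever the preferences may be. This leads to a deterministic method of high accuracy when uniqueness holds along the whole way.

## 2. EQUILIBRIUM MODEL

There are $l\ge2$ goods and $N\ge2$ agents, and we put $n=l+N-1$. Agent $a$ has a survival set $X_a\subset\mathbb R^l_+$, a utility function $u_a$ on $X_a$, and an endowment $e_a\in\mathbb R^l_+$. We call $e=(e_1,\dots,e_N)$ a *profile*. A *redistribution* of $e$ is a profile with the same total, and $e+\varepsilon$ is the profile with $\varepsilon$ added to every entry.

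Vectors have the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$. For profiles, $\|e\|=\max_a|e_a|$. The unit vectors are denoted by $\iota_j$, and $y'$ stands for the first $l-1$ components of $y\in\mathbb R^l$. Prices are positive and normalized as $p=(q,1)$.

**Definition 1** (exchange equilibrium)**.** *A* classical equilibrium *for $e$ consists of a price vector $p=(q,1)>0$ and consumption vectors $x_a$ such that*

(a) $\sum_a x_a=\sum_a e_a$,

(b) $x_a\in\operatorname{argmax}\{u_a(x)\mid x\in X_a,\ p\cdot x\le p\cdot e_a\}$ *for every $a$.*

Fix $\kappa\ge2$, a compact box $\Pi\subset(0,\kappa]^{l-1}$ of prices, and a compact interval $W\subset(0,\kappa]$ of wealth levels. Points of $Q=\Pi\times W^N\subset\mathbb R^n$ are written $z=(q,w)$. Fix also a starting point $z^0=(q^0,w^0)\in Q$. In terms of the demands $d_a$ in (A1) below, let

$$e^0_a=d_a(p^0,w^0_a),\qquad e(t)=(1-t)e^0+te\quad(0\le t\le1).$$

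Thus $e^0$ has an equilibrium without trade at $p^0=(q^0,1)$. The excess demand along the segment is

$$f(q,t)=\sum\nolimits_a\big[d_a(p,p\cdot e_a(t))-e_a(t)\big].$$

**Ongoing Assumptions** (smooth demand)**.**

(A1) *For $(q,w_a)\in\Pi\times W$, the function $u_a$ has a unique maximizer $d_a(p,w_a)$ over $\{x\in X_a\mid p\cdot x\le w_a\}$, and $p\cdot d_a(p,w_a)=w_a$.*

(A2) *On $\Pi\times W$, both $d_a$ and its derivative are bounded by $\kappa$, and the derivative is $\kappa$-Lipschitz.*

(A3) *For $z\in Q$, the aggregate Slutsky matrix $S(z)=\sum_a[\partial_qd_a'+\partial_wd_a'\,(d_a')^{\top}]$ satisfies $v\cdot S(z)v\le-|v|^2/\kappa$ for all $v$.*

(A4) *For $q\in\Pi$ and $t\in[0,1]$, one has $|e_a(t)|\le\kappa$, and $p\cdot e_a(t)$ lies in $W$ at distance at least $1/\kappa$ from its endpoints.*

(A5) *For $t\in[0,1]$ and $q\in\Pi$ within $1/\kappa$ of the boundary of $\Pi$, one has $|f(q,t)|\ge1/\kappa$.*

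By compactness, these hold for suitable $\Pi$, $W$ and $\kappa$ in every economy with strictly positive endowments, smooth preferences in the sense of Debreu [9], and $C^2$ demands. Example 1 gives a polynomial bound on $\kappa$ in the CES case. Note that (A3) concerns substitution effects only. Income effects remain free to make the Jacobian of $f$ singular and to create many equilibria.

**Definition 2** (random gift and mean multiplicity)**.** *Let $0<\varepsilon\le1$ and*

$$K=(n\kappa)^{c_0},\qquad\sigma=\varepsilon K^{-9},\qquad\gamma=\varepsilon K^{-12},$$

*where $c_0$ is the absolute constant in Proposition 1. Take independent, uniformly distributed variables*

$$Z_{aj}\in[\sigma,\sigma+\gamma]\ \ (a<N,\ j<l),\qquad \mu_a\in[\sigma,2\sigma]\ \ (a<N),\qquad \xi_j\in[2N\sigma,(2N+1)\sigma]\ \ (j\le l).$$

*The* random gift *is the profile $\omega$ with $\omega_a=(Z_a,\mu_a)$ for $a<N$ and $\omega_N=\xi-\sum_{a<N}\omega_a$. With $\nu(\tilde e)$ denoting the number of equilibrium price vectors for $\tilde e$ that have $q\in\Pi$, the* mean multiplicity *is*

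$$\bar\nu=\int_0^1\mathbb E\,\nu(e(t)+\omega)\,dt.$$

The gift has a density on $\mathbb R^{Nl}$, and its entries lie between $\sigma$ and $(N+2)\sigma<\varepsilon$. Hence $\bar\nu\le k$ if, for each $t$, almost every profile between $e(t)$ and $e(t)+\varepsilon$ has at most $k$ equilibria.

By an *evaluation* we mean a call that returns the demands and their first derivatives at one point $z$.

**Theorem 1** (cost of pivoting)**.** *Under* (A1)–(A5), *the scheme of Section 4 terminates with probability one. It returns a profile $e^*$ with $e\le e^*\le e+\varepsilon$ and an exact classical equilibrium for $e^*$. The expected number of pivots is at most*

$$K^{42}\,\varepsilon^{-2}\,(1+\bar\nu).$$

*The start takes $O(n)$ evaluations and $O(n^3)$ arithmetic operations, and each pivot takes one evaluation and $O(n^2)$ operations.*

Under uniqueness, both the randomization and the gift can be dispensed with.

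**Theorem 2** (cost under uniqueness)**.** *Assume* (A1)–(A5) *and let $0<\rho\le1$. Suppose for every $t\in[0,1]$ that the entries of $e(t)$ are at least $\rho$, and that each redistribution of $e(t)$ within distance $\rho$ of it has at most one equilibrium price vector. Then, for $0<\eta<1/4$, a deterministic method approximates the equilibrium price vector of $e$ to within $\eta$ in*

$$(n\kappa)^{O(1)}\rho^{-2}+O(\log\log(1/\eta))$$

*Newton steps, each taking one evaluation and $O(n^3)$ operations.*

**Theorem 3** (sharpness in the multiplicity)**.** *Let $C>0$ and $0\le\theta<1$. Consider algorithms, randomized or not, that have access to preferences only through evaluations and that return a classical equilibrium for some $e^*$ with $e\le e^*\le e+\varepsilon$. None has its expected number of evaluations bounded by*

$$(n\kappa/\varepsilon)^C(1+\bar\nu)^\theta$$

*on all instances satisfying* (A1)–(A5). *This remains true when the utilities are concave and homogeneous of degree one.*

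The proofs will be given in Sections 4, 5 and 6, respectively.

## 3. PARAMETRIC REPRESENTATION

We treat wealth levels as unknowns alongside prices. For a profile $\tilde e$, define $F(\cdot\,;\tilde e):Q\to\mathbb R^l\times\mathbb R^{N-1}$ by

$$F(z;\tilde e)=\Big(\sum\nolimits_a[d_a(p,w_a)-\tilde e_a];\ \ (w_a-p\cdot\tilde e_a)_{a<N}\Big).$$

The last agent's budget equation is left out because (A1) gives

$$p\cdot\sum\nolimits_a[d_a(p,w_a)-\tilde e_a]=\sum\nolimits_a(w_a-p\cdot\tilde e_a).\tag{1}$$

Each zero of $F(\cdot\,;\tilde e)$ therefore yields a classical equilibrium for $\tilde e$, and different zeros yield different prices.

Let $g(z,t)=F(z;e(t))$. Define linear maps $V(q,w)=q$ and $U\beta=(0;\beta)$ for $\beta\in\mathbb R^{N-1}$. With $b=(\xi,\mu)$, the gift enters the equations through the identity

$$F(z;e(t)+\omega)=g(z,t)-UZVz-b.\tag{2}$$

Here $b$ is uniform on a cube $B\subset\mathbb R^n$ of side $\sigma$. It shifts all the equations, while $Z$ shifts one block of their Jacobian.

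**Proposition 1** (basic estimates)**.** *There is an absolute constant $c_0$ such that $K=(n\kappa)^{c_0}$ is at least $10n$ and has the following properties.*

(a) *On $Q\times[0,1]$ one has $|z|\le K$ and $\|Dg\|\le K$, and $Dg$ is $K$-Lipschitz.*

(b) *$D_zg(z,t)=G(z)+UM(z,t)V$, where $\|G(z)^{-1}\|\le K$, $\|M(z,t)\|\le K$ and $M(z^0,0)=0$.*

(c) *$|g(z,t)|\ge1/K$ when $z\in Q$ is within $1/K$ of the boundary of $Q$.*

(d) *$|g(z,0)|\ge|z-z^0|^2/K$ for all $z\in Q$.*

**Proof.** Call a quantity *moderate* if it is bounded by an absolute power of $n\kappa$. Each assertion persists when $K$ is increased, so it suffices to prove each with some moderate constant. Part (a) is immediate from (A2) and (A4).

For (b), put $x_a=d_a(p,w_a)$ and let $M$ have the rows $(x_a-e_a(t))'$, $a<N$. Then $G=D_zg-UMV$ is the Jacobian one would have if the endowments were the $x_a$. Suppose $G(\dot q,\dot w)=(\alpha;\beta)$, and set $\lambda_a=\dot w_a-x_a'\cdot\dot q$ for all $a$. Differentiating the budget identity in (A1) gives $p\cdot(\partial_qd_a\,\dot q+\partial_wd_a\,\dot w_a)=\lambda_a$. Hence

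$$\lambda_a=\beta_a\ \ (a<N),\qquad\sum\nolimits_a\lambda_a=p\cdot\alpha,\qquad S(z)\dot q=\alpha'-\sum\nolimits_a\lambda_a\,\partial_wd_a'.$$

By (A2) and (A3), these equations bound $\lambda$, then $\dot q$, and then $\dot w$ by moderate multiples of $|(\alpha;\beta)|$.

For (c), let $\tilde w_a=p\cdot e_a(t)$. From (1), (A2) and (A4) we get a moderate $K_1$ with

$$|w-\tilde w|+|f(q,t)|\le K_1|g(z,t)|.\tag{3}$$

If $z$ is within $1/(2\kappa)$ of the boundary of $Q$, the left side is at least $1/(2\kappa)$, by (A4) or by (A5).

For (d), we show from (A1)–(A4) alone that there is a moderate $K_2$ with

$$p^0\cdot f(q,0)\ge|q-q^0|^2/K_2\quad\text{for all }q\in\Pi.\tag{4}$$

By (A1), any $y\in X_a$ with $u_a(y)\ge u_a(d_a(p,w_a))$ has $p\cdot y\ge w_a$. Now let

$$x_a=d_a(p,p\cdot e_a^0),\qquad\theta_a=p^0\cdot(x_a-e_a^0),\qquad\Theta=\sum\nolimits_a\theta_a=p^0\cdot f(q,0).$$

Since $u_a(x_a)\ge u_a(e_a^0)$, we have $\theta_a\ge0$. The vector $v=q-q^0$ has moderate length, so we may assume $\Theta\le1/\kappa$.

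For $0<s<1$ let $p^s=p^0+s(p-p^0)$. Then $p^s\cdot x_a=p^s\cdot e_a^0+(1-s)\theta_a$, which lies in $W$ by (A4). The bundle $y_a=d_a(p^s,p^s\cdot x_a)$ is at least as good as $x_a$, so

$$p\cdot(y_a-e_a^0)\ge0,\qquad p^s\cdot(y_a-e_a^0)=(1-s)\theta_a.$$

Subtracting and dividing by $1-s$ gives $(p^0-p)\cdot(y_a-e_a^0)\le\theta_a$. By (A2), $y_a$ is within $\kappa\theta_a$ of $d_a(p^s,p^s\cdot e_a^0)$. Summing over the agents, we obtain

$$-v\cdot f(q^0+sv,0)'\le(1+\kappa|v|)\,\Theta.$$

The function $f(\cdot,0)'$ vanishes at $q^0$, where its derivative is $S(z^0)$, and its derivative has a moderate Lipschitz constant $K_3$. The left side is therefore at least $s|v|^2/\kappa-K_3s^2|v|^3/2$. This is at least $s|v|^2/(2\kappa)$ when $1/s$ is a large enough moderate number, and (4) follows.

Finally, at $t=0$ we have $|\tilde w-w^0|\le\sqrt N\kappa|v|$, and $|w-\tilde w|$ is moderate. Thus $|z-z^0|^2$ is at most a moderate multiple of $|v|^2+|w-\tilde w|$, and (3) and (4) give (d). □

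The next fact takes the place of a regularity assumption. It allows the determinant to be arbitrarily small, and asserts that on average the adjugate must then be small as well.

**Proposition 2** (averaged determinants)**.** *Let $G$ and $M$ be fixed matrices with $\|G^{-1}\|\le2K$ and $\|M\|\le K$, and let $J=G+U(M-Z)V$ with $Z$ as in Definition 2. Put $\Lambda=K^6/\gamma=K^{18}/\varepsilon$. Then, for every fixed matrix $\Delta$ with $\|\Delta\|\le1/(K\Lambda)$,*

$$\mathbb E\|\operatorname{adj}(J+\Delta)\|\le\Lambda\,\mathbb E|\det(J+\Delta)|,\qquad\mathbb E|\det(J+\Delta)|\le2\,\mathbb E|\det J|.\tag{5}$$

**Proof.** Write $\tilde G=G+\Delta$, $P=U(M-Z)V$, $A=\operatorname{adj}(\tilde G+P)$ and $\delta=\det(\tilde G+P)$. We have $\|\tilde G^{-1}\|\le4K$. The matrix $Z$ has at most $n^2/4$ entries, so $\|Z\|\le n\sigma$ and $\|M-Z\|\le2K$.

The identities $(\tilde G+P)A=A(\tilde G+P)=\delta I$ give $A=\tilde G^{-1}(\delta I-PA)$ and $A=(\delta I-AP)\tilde G^{-1}$. Substituting the second into the first yields

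$$A=\delta\,(\tilde G^{-1}-\tilde G^{-1}P\tilde G^{-1})+\tilde G^{-1}PAP\tilde G^{-1}.$$

Consequently,

$$\|A\|\le(4K+32K^3)|\delta|+64K^4\|VAU\|.\tag{6}$$

The $(j,a)$ entry of $VAU$ is $-\partial\delta/\partial Z_{aj}$, and $\delta$ is affine in $Z_{aj}$ when the other entries are held fixed. On an interval of length $\gamma$, the mean absolute value of an affine function is at least $\gamma/4$ times its absolute slope. Summing over the entries, we find $\mathbb E\|VAU\|\le(n^2/\gamma)\,\mathbb E|\delta|$. With (6) and $K\ge10n$, this proves the first inequality in (5).

Let $m(s)=\mathbb E|\det(J+s\Delta)|$ for $0\le s\le1$. The derivative of $\det(J+s\Delta)$ is the trace of $\operatorname{adj}(J+s\Delta)\Delta$. The first inequality, applied to $s\Delta$, gives $|dm/ds|\le n\|\Delta\|\Lambda\,m\le m/10$ almost everywhere. Gronwall's inequality then yields $m(1)\le2m(0)$. □

## 4. PIVOTING SCHEME

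To obtain a linear problem to start from, we extend $g$ to negative $t$ near $z^0$. Let $G^0=G(z^0)$ and $r(z)=g(z,0)-G^0(z-z^0)$. Let $O$ be the closed ball of radius $1/(4K^2)$ around $z^0$. Since $g(z^0,0)=0$, Proposition 1 shows that $O\subset Q$ and that $\|Dr\|\le1/(4K)$ on $O$. Define

$$g(z,t)=G^0(z-z^0)+(1+t)\,r(z)\quad\text{on }O\times[-1,0].\tag{7}$$

On each of the regions $O\times[-1,0]$ and $Q\times[0,1]$, the derivative $Dg$ is bounded by $2K$ and is $2K$-Lipschitz. On each, $D_zg$ has the form $G+UMV$ required in Proposition 2; on the first we take $M=0$.

Triangulate $\mathbb R^n\times[-1,1]$ in Freudenthal's manner with mesh $h=1/\lceil K^{21}/\varepsilon\rceil$. The vertices of a simplex are thus obtained from a point of $h\mathbb Z^{n+1}$ by increasing the $n+1$ coordinates by $h$, one at a time in some order. Call a simplex *admissible* if it lies in one of the two regions. On admissible simplices, let $\hat g$ be the affine interpolant of $g$. For any points $y,\tilde y$ of such a simplex,

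$$|\hat g(y)-g(\tilde y)|\le K^2h,\qquad\|D_z\hat g-D_zg(y)\|\le K^2h,\qquad|\partial_t\hat g|\le2K.\tag{8}$$

Indeed, the simplex has diameter $h\sqrt{n+1}$, and each column of $D\hat g$ is the average of the corresponding column of $Dg$ along an edge. In view of (2), we work with

$$H(z,t)=\hat g(z,t)-UZVz-b.$$

Let $B_0$ be the cube concentric with $B$ having side $(1-\frac1{2n})\sigma$, so that $\operatorname{vol}B_0\ge\frac12\operatorname{vol}B$. The scheme is as follows.

1. Draw $Z$ as in Definition 2, and independently draw $b$ uniformly from $B_0$. Let $\omega$ be the resulting gift.
2. Solve the linear equation $G^0(z-z^0)-UZVz=b$, which is $H(z,-1)=0$.
3. Follow the zero set of $H$ from simplex to simplex until a point $(q,w,1)$ is reached.
4. Return $p=(q,1)$, the bundles $x_a=d_a(p,w_a)$, and the profile

$$e_a^*=e_a+\omega_a+[w_a-p\cdot(e_a+\omega_a)]\,\iota_l\ \ (a<N),\qquad e_N^*=\sum\nolimits_ax_a-\sum\nolimits_{a<N}e_a^*.$$

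Step 3 is the usual complementary pivoting [11], [12]. Each pivot evaluates $g$ at one new vertex and updates the inverse of a basis matrix of order $n+1$. This accounts for the operation counts in Theorem 1.

**Proposition 3** (termination)**.** *With probability one, the scheme visits only admissible simplices, none of them twice, and reaches $t=1$. Its output is a classical equilibrium for $e^*$, and $e\le e^*\le e+\varepsilon$.*

**Proof.** On $Q$ we have $|UZVz+b|\le(nK+2n^{3/2})\sigma\le K^2\sigma/2$. By (8), a zero $(z,t)$ of $H$ in an admissible simplex therefore satisfies $|g(z,t)|\le K^2\sigma\le K^{-7}$.

If $t\ge0$, Proposition 1(c) puts $z$ at distance more than $1/K$ from the boundary of $Q$. If $t=0$, Proposition 1(d) gives $|z-z^0|\le K^{-3}$. If $t<0$, then (7) gives $|g(z,t)|\ge|z-z^0|/(2K)$, so again $|z-z^0|\le K^{-3}$. In all cases, every simplex containing $(z,t)$ is admissible. Likewise, the equation in Step 2 has a unique solution, which lies within $K^{-3}$ of $z^0$, because $\|(G^0-UZV)^{-1}\|\le2K$.

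For each $Z$, the faces of dimension less than $n$ of the finitely many admissible simplices have a null image under $\hat g-UZVz$. Almost surely, then, $H$ has no zero on these faces. Its zero set in each admissible simplex is consequently either empty or a segment joining the relative interiors of two different facets. These segments make up disjoint loops and arcs, and an arc can end only at $t=\pm1$. There is just one zero at $t=-1$, so the arc starting there ends at $t=1$.

At that end, (2) and (8) give $|F(z;e+\omega)|\le K^2h$. Each entry of $e^*$ thus differs from that of $e+\omega$ by at most $NK^2h\le\sigma$, whence $e\le e^*\le e+(N+3)\sigma\le e+\varepsilon$. By construction $F(z;e^*)=0$. □

**Proposition 4** (pivots versus equilibria)**.** *The expected number of admissible simplices containing a zero of $H$ is at most $K^{42}\varepsilon^{-2}(1+\bar\nu)$.*

**Proof.** For $y=(z,t)$ write

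$$\Phi_Z(y)=g(y)-UZVz,\qquad\hat\Phi_Z(y)=\hat g(y)-UZVz,\qquad J_Z(y)=D_z\Phi_Z(y).$$

Call an admissible simplex $\Sigma$ *live* if $\hat\Phi_Z(\Sigma)$ meets $B_0$ for some possible value of $Z$. Only live simplices can contain zeros of $H$. We claim that

$$\Phi_Z(y)\in B\quad\text{for every }y\text{ in a live simplex and every possible }Z.\tag{9}$$

To see this, start from a value $\hat\Phi_{\tilde Z}(\tilde y)\in B_0$. Passing to $\Phi_{\tilde Z}(y)$ changes it by at most $2K^2h$, according to (8). Passing from $\tilde Z$ to $Z$ changes it by at most $n\gamma K/2$. Each amount is at most $\sigma/(8n)$, and the margin between $B_0$ and the boundary of $B$ is $\sigma/(4n)$.

Fix a live $\Sigma$. The probability that it contains a zero of $H$ is at most $2\,\mathbb E\operatorname{vol}\hat\Phi_Z(\Sigma)/\operatorname{vol}B$. On $\Sigma$, the map $\hat\Phi_Z$ is affine with the $n\times(n+1)$ matrix $(\hat J,\partial_t\hat g)$, where $\hat J=D_z\hat g-UZV$. By the Cauchy–Binet formula and Cramer's rule, the product of the singular values of this matrix is

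$$\Gamma=\big(|\det\hat J|^2+|(\operatorname{adj}\hat J)\,\partial_t\hat g|^2\big)^{1/2}\le|\det\hat J|+2K\|\operatorname{adj}\hat J\|.$$

The image of $\Sigma$ is covered by the images of its $n+2$ facets, and the volume of each facet is multiplied by at most $\Gamma$. The heights of $\Sigma$ are at least $h/\sqrt2$, so each facet has volume at most $\sqrt2(n+1)h^{-1}\operatorname{vol}\Sigma$.

For any $y\in\Sigma$, the difference $\Delta=\hat J-J_Z(y)$ does not depend on $Z$, and $\|\Delta\|\le K^2h\le1/(K\Lambda)$ by (8). Proposition 2 gives

$$\mathbb E\,\Gamma\le2(1+2K\Lambda)\,\mathbb E|\det J_Z(y)|\le6K\Lambda\,\mathbb E|\det J_Z(y)|.$$

We average this over $y\in\Sigma$ and use $12\sqrt2(n+1)(n+2)K\Lambda/h\le K^{42}\varepsilon^{-2}$ to get

$$\operatorname{Prob}\{\Sigma\text{ contains a zero of }H\}\le\frac{K^{42}\varepsilon^{-2}}{\operatorname{vol}B}\ \mathbb E\int_\Sigma|\det J_Z(y)|\,dy.\tag{10}$$

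Now sum (10) over the live simplices. By (9), the integration stays within the set where $\Phi_Z\in B$. For fixed $Z$ and $t\ge0$, the area formula and (2) give

$$\int_{\{z\in Q\,\mid\,\Phi_Z(z,t)\in B\}}|\det J_Z(z,t)|\,dz=\int_B\#\{z\in Q\mid\Phi_Z(z,t)=b\}\,db\le\int_B\nu(e(t)+\omega)\,db.$$

Averaged over $Z$ and $t\in[0,1]$, the right side is $\bar\nu\operatorname{vol}B$.

For $t<0$, the map $\Phi_Z(\cdot,t)$ differs on $O$ from $G^0z$ by a map with Lipschitz constant at most $1/(4K)+n\sigma<1/K$. It is therefore injective, and the corresponding integral over $O$ is at most $\operatorname{vol}B$. Adding the two contributions finishes the proof. □

Propositions 3 and 4 together establish Theorem 1.

## 5. UNIQUENESS AND STABILITY

Balasko [2] showed that if endowments are unrestricted in sign and every redistribution has a unique equilibrium, then prices do not depend on the distribution. The following is a local, quantitative counterpart. It needs none of the ongoing assumptions.

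**Proposition 5** (price stability from uniqueness)**.** *Let the entries of $e$ be at least $\rho>0$, and let $p$ be an equilibrium price vector for $e$. Suppose each redistribution of $e$ within distance $\rho$ has at most one equilibrium price vector. Then, for any redistribution $\tilde e$ of $e$ and any equilibrium price vector $\tilde p$ for $\tilde e$,*

$$\sin\angle(p,\tilde p)\le\|\tilde e-e\|/\rho.$$

**Proof.** Suppose the inequality fails, so that $\tilde p\ne p$. Let $v$ be the unit vector along the component of $\tilde p$ orthogonal to $p$. Then $\tilde p\cdot v=|\tilde p|\sin\angle(p,\tilde p)$. The formula

$$\bar e_a=e_a+\frac{\tilde p\cdot(\tilde e_a-e_a)}{\tilde p\cdot v}\,v$$

defines a redistribution of $e$ within distance $\rho$. It satisfies $p\cdot\bar e_a=p\cdot e_a$ and $\tilde p\cdot\bar e_a=\tilde p\cdot\tilde e_a$. Definition 1 involves endowments only through their total and their values, so both $p$ and $\tilde p$ are equilibrium price vectors for $\bar e$. This is a contradiction. □

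**Proof of Theorem 2.** Let $g(z,t)=0$ with $t\in[0,1]$, and put $J=D_zg(z,t)=G+UMV$. By Proposition 1(c), $z$ is at distance more than $1/K$ from the boundary of $Q$. We first bound $J^{-1}$.

Suppose $J\dot z=U\beta$. The first $l$ rows of $J$ are those of $G$ and are therefore independent. Hence there is a $C^1$ curve $z(s)$ through $z$, with tangent $\dot z$, along which the first $l$ components of $g(\cdot,t)$ vanish.

The price vector $p(s)$ is an equilibrium price vector for the profile in which agent $a$ receives the additional amount $w_a(s)-p(s)\cdot e_a(t)$ of good $l$. These amounts sum to zero by (1), and they equal $s\beta_a+o(s)$ for $a<N$. Lagrange's identity gives $\sin\angle(p,p(s))\ge|q(s)-q|/(|p||p(s)|)$. Applying Proposition 5 and letting $s\to0$, we get

$$|V\dot z|\le\sqrt N\,|p|^2|\beta|/\rho.\tag{11}$$

For a general equation $J\dot z=y$, write $\dot z=G^{-1}y+\dot z_1$. Then $J\dot z_1=U\beta$ with $\beta=-MVG^{-1}y$, and $\dot z_1=G^{-1}U(\beta-MV\dot z_1)$. Using (11) for $\dot z_1$, we conclude that $J$ is invertible with $\|J^{-1}\|\le L$, where $L=(n\kappa)^{O(1)}/\rho\ge1$.

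By the implicit function theorem and compactness, $z^0$ continues to a path $z(t)$ of zeros of $g$ over $[0,1]$, with speed at most $KL$. Let $\delta=1/(2KL)$. Within distance $\delta$ of $z(t)$, the inverse Jacobian has norm at most $2L$. A Newton step for $g(\cdot,t)$ thus takes an error $\chi\le\delta$ to an error at most $\chi^2/(2\delta)$.

Advance $t$ in increments of at most $\delta^2$, taking one Newton step after each. An increment moves $z(t)$ by at most $\delta/2$, so the error after each step remains at most $\delta/2$. We arrive at $t=1$ in $\lceil\delta^{-2}\rceil$ steps. After $i$ further steps the error is at most $2\delta\cdot2^{-2^i}$. □

## 6. EXAMPLES

The first example shows that $\kappa$ is of polynomial size for a class that is widely used and hard in the worst case. The second proves Theorem 3. In both, $X_a=\mathbb R^l_+$, and we start from $p^0=\mathbf 1=(1,\dots,1)$ and $w_a^0=1$.

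**Example 1** (CES economies)**.** *Fix $\bar s\ge1$. Let the demands be*

$$d_{aj}(p,w_a)=\frac{w_a\,\alpha_{aj}\,p_j^{-s_a}}{\sum_k\alpha_{ak}\,p_k^{1-s_a}},\qquad\alpha_{aj}\ge0,\quad\sum\nolimits_j\alpha_{aj}=1,\quad1/\bar s\le s_a\le\bar s.$$

*Suppose $\alpha_{Nj}\ge\eta>0$ for all $j$, and that the entries of $e$ lie in $[\eta,2]$. Then* (A1)–(A5) *hold with $\kappa$ polynomial in $n/\eta$. The expected number of pivots is thus at most $1+\bar\nu$ times a polynomial in $n$, $1/\eta$ and $1/\varepsilon$.*

**Detail.** Here $e_a^0=\alpha_a$. Along the segment, agent $N$ owns at least $\eta$ of each good, and no total exceeds $2N$. If the ratio of the largest to the smallest price is $\lambda$, this agent demands at least $\eta^2\lambda^{\min\{s_N,1\}}$ of the cheapest good. Hence $|f|\ge1$ when $\lambda\ge R=((2N+1)/\eta^2)^{\bar s}$.

Take $\Pi=[1/(2R),2R]^{l-1}$ and $W=[\eta/(4R),5Rl]$. Then (A4) and (A5) hold with a polynomial $\kappa$. So does (A2), since the denominators are at least $(2R)^{-\bar s}$. Assumption (A1) is standard.

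In terms of the budget shares $\vartheta_j$ of agent $a$, and with $v_l=0$, that agent's contribution to $v\cdot Sv$ is

$$-s_aw_a\sum\nolimits_{j<k}\vartheta_j\vartheta_k\,(v_j/p_j-v_k/p_k)^2.$$

Agent $N$ has all shares at least $\eta(2R)^{-2\bar s}$, so that agent's terms with $k=l$ give (A3). □

Boundary endowments are accommodated by applying the scheme to $e+\eta$ with $\varepsilon=\eta$. Provided every good is present, cluster points of the outputs as $\eta\to0$, with prices rescaled to sum to one, are virtual equilibria in the sense of [17]. Indeed, agents with positive limiting wealth optimize by continuity, there is at least one such agent, and the others consume bundles of zero cost.

The condition on agent $N$ does not remove the known difficulty of the class. Given a CES market, choose units making every total equal to one, and adjoin an agent with equal weights and no endowment. An equilibrium for a profile between $e$ and $e+2\eta$ gives prices at which the original agents' demand for each good is at most $1+2N\eta$. Finding such prices with inverse polynomial accuracy is PPAD-hard for every fixed rational elasticity below $1/2$ [5, Theorem 6].

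**Example 2** (cost nearly equal to multiplicity)**.** *Fix $l=N\ge3$, and let constants depend on $l$ only. For every large integer $m$ there is a family of economies with concave utilities, homogeneous of degree one, which satisfy* (A1)–(A5) *and have*

$$\kappa=O(m^3),\qquad1/\varepsilon=O(m^3),\qquad\bar\nu=O(m^{l-1}).$$

*Every algorithm of the kind in Theorem 3 needs an expected number $\Omega(m^{l-2})$ of evaluations on some member of the family.*

**Detail.** A *discrete Brouwer function* is a map $\zeta$ from the grid $\{-m,\dots,m\}^{l-1}$ to $\{0,\pm\iota_1,\dots,\pm\iota_{l-1}\}$ such that $k+\zeta(k)$ always lies in the grid, and $\zeta(k)\cdot\zeta(\tilde k)\ge0$ whenever $|k-\tilde k|_\infty\le1$. Every such function has a zero. Chen and Teng [6] proved that any randomized algorithm for finding one requires $\Omega(m^{l-2})$ expected queries in the worst case. We embed $\zeta$ in an economy by a version of Mantel's construction [18], keeping track of the number of equilibria.

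*The vector field.* Using translates of one fixed transition polynomial, take a $C^3$ partition of unity $\beta_{-m},\dots,\beta_m$ on $\mathbb R$, piecewise polynomial with integer breakpoints. Each $\beta_k$ is to vanish outside $(k-1,k+1)$, except that $\beta_{-m}=1$ to the left of $-m$ and $\beta_m=1$ to the right of $m$. Let $\chi(s)=-\operatorname{sign}(s)\max\{0,|s|-1\}^4$. For $\pi\in\mathbb R^{l-1}$, and a constant $R$ to be chosen, put

$$v(\pi)=\sum_k\zeta(k)\prod_i\beta_{k_i}(Rm\pi_i)+\big(\chi(R\pi_i)\big)_{i<l}.$$

At most $2^{l-1}$ grid points carry positive weight at a given $\pi$. The two conditions on $\zeta$ ensure that no terms of opposite sign occur in any coordinate. Therefore

$$|v(\pi)|_1\ge1\ \text{ unless a zero of }\zeta\text{ carries positive weight at }\pi.\tag{12}$$

Also, $\pi\cdot v(\pi)\le-|\pi|_\infty$ when $R|\pi|_\infty\ge3$.

Identify $\mathbb R^{l-1}$ isometrically with the subspace of $\mathbb R^l$ orthogonal to $\mathbf 1$. For nonzero $p\ge0$ define

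$$\pi=\frac p{\mathbf 1\cdot p}-\frac{\mathbf 1}l,\qquad\varphi(p)=v(\pi)-(\pi\cdot v(\pi))\,\mathbf 1.$$

Then $\varphi$ is homogeneous of degree zero, with $p\cdot\varphi=0$, $|\varphi|\ge|v|$ and $\mathbf 1\cdot\varphi=-l\,\pi\cdot v$. On the price simplex, its derivatives up to order three are $O(m^3)$.

*The economy.* Let $A=\frac12I+\frac1{2l}\mathbf 1\mathbf 1^\top$, and set

$$\psi_a(p)=\sum\nolimits_iA_{ai}\log(Ap)_i-\tau\varphi_a(p),\qquad\tau=cm^{-3}.$$

For a small enough constant $c>0$, the gradient of $\psi_a$ is positive and its Hessian is negative definite on the price simplex, uniformly in $m$ and $\zeta$. Its derivatives up to order three are $O(1)$ there. The function $\exp\psi_a$ is positive, log-concave and homogeneous of degree one, hence concave.

Give agent $a$ the endowment $e_a=\iota_a$ and the utility

$$u_a(x)=\min\{\,p\cdot x\,\exp(-\psi_a(p))\mid p\ge0,\ \mathbf 1\cdot p=1\,\}.$$

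At prices $p>0$ and wealth $w_a$, utility is at most $w_a\exp(-\psi_a(p))$. Equality requires $x$ to be that multiple of a supergradient of $\exp\psi_a$ at $p$, and this choice attains it. Thus $d_a(p,w_a)=w_a\nabla\psi_a(p)$.

Differentiating $p\cdot\varphi=0$ gives $\sum_ap_a\nabla\varphi_a=-\varphi$. Since $A$ is symmetric and doubly stochastic, it follows that

$$f(q,1)=\sum\nolimits_ap_a\nabla\psi_a(p)-\mathbf 1=\tau\varphi(p).\tag{13}$$

*The assumptions.* Take $\Pi=[1/2,2]^{l-1}$ and $W=[1/4,4]$. Each $e_a(t)$ has nonnegative entries summing to one, so (A1), (A2) and (A4) hold with $\kappa=O(1)$.

The full Slutsky matrix of agent $a$ is $w_a(\nabla^2\psi_a+\nabla\psi_a\nabla\psi_a^\top)$. It annihilates $p$ and is uniformly negative definite on the complementary subspace orthogonal to $\nabla\psi_a$. A vector $(y,0)$ is at distance at least $|y|/|p|$ from the line through $p$, so (A3) also holds with $\kappa=O(1)$. In particular, (4) holds with $K_2=O(1)$.

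Choose $R$ so that $R|\pi|_\infty\ge3$ whenever $q\in\Pi$ is within $1/4$ of the boundary of $\Pi$. For such $q$, both $\mathbf 1\cdot f(q,0)$ and $\mathbf 1\cdot\varphi(p)$ exceed a positive constant. Demand is linear in wealth, so $f(q,t)=(1-t)f(q,0)+t\tau\varphi(p)$. Hence (A5) holds with $\kappa=O(1/\tau)=O(m^3)$.

*The number of equilibria.* The breakpoints divide the positive prices into at most $(2m+2)^{l-1}$ cells. Over each cell, and for any profile $\tilde e$, the $C^1$ map $F(\cdot\,;\tilde e)$ is rational of bounded degree. By Bézout's theorem it has $O(1)$ nondegenerate zeros over the closure of that cell. By (2) and Sard's theorem, for each $t$ and $Z$, all its zeros are nondegenerate for almost every $b$. Thus $\bar\nu=O(m^{l-1})$.

*The lower bound.* Let $p$ be an equilibrium price vector for a profile between $e$ and $e+\varepsilon$, rescaled to sum to one. The gradients $\nabla\psi_a$ are $O(1)$ there, so (13) gives $\tau|\varphi(p)|=O(\varepsilon)$. Take $\varepsilon$ to be a small enough constant multiple of $\tau$. Then $|v(\pi)|_1<1$, and (12) locates a zero of $\zeta$ among at most $2^{l-1}$ grid points. Each evaluation, including the one that determines $e^0$, can be answered with at most $2^{l-1}$ queries to $\zeta$. The bound of [6] therefore applies. □

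**Proof of Theorem 3.** Choose $l$ so large that $l-2>6C+\theta(l-1)$. On the economies of Example 2, the proposed bound is $O(m^{6C+\theta(l-1)})$, whereas $\Omega(m^{l-2})$ evaluations are needed. These are incompatible as $m\to\infty$. □
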